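\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\Lip{\mathrm{Lip}}
\def\Ai{\mathrm{Ai}}
\def\Gi{\mathrm{Gi}}
\def\V{\mathcal{V}}

\begin{document}

\title{Sharp smoothness conditions for the double scaling limit of Jacobi coefficients in even one-cut matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider matrix models with an even potential $V$ and a limiting density
$\frac1{2\pi}\lambda^2P_0(\lambda)\sqrt{4-\lambda^2}$, where $P_0$ is continuous and positive. The effective potential is assumed to grow at least at the usual rate outside $[-2,2]$. We find how much smoothness is needed for the Painlev\'e II asymptotics of the Jacobi coefficients $J^{(n)}_{n+k}$, $k=O(n^{1/3})$. If $P_0$ admits a concave modulus of continuity $\omega$, the remainder is
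$O\big(\int_{n^{-1/3}}^1\omega(1/(nt^2))\,dt\big)$. For every $\omega$ we construct a potential which attains this order along a subsequence. Hence the asymptotics holds in the whole class if and only if $\omega(t)=o(t^{1/3})$. In terms of $V$, it suffices to have $V'''$ bounded near $0,\pm2$ and more than $4/3$ derivatives elsewhere. The asymptotics can fail when $V'''$ grows arbitrarily slowly at $0$. It can also fail for a potential with $4/3$ derivatives which is real analytic near $0$ and $\pm2$.
\end{abstract}

\section{Introduction}\label{sec:1}

The matrix model with potential $V$ is the probability measure on Hermitian $n\times n$ matrices proportional to $e^{-n\mathrm{Tr}V(M)}dM$. Its partition function and eigenvalue correlations are expressed through the monic polynomials $\pi_m$, $\deg\pi_m=m$, orthogonal on $\mathbb R$ with the weight $e^{-nV}$. For even $V$ the corresponding Jacobi matrix has zero diagonal, and its off-diagonal entries are
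\[
J_m^{(n)}=(h_m/h_{m-1})^{1/2},\qquad h_m=\int\pi_m^2(\lambda)e^{-nV(\lambda)}d\lambda .
\]
The density of states $\rho$ is the density of the equilibrium measure of $V$. It is characterized by the following property \cite{ST}: after a suitable constant is added to $V$, the effective potential
\begin{equation}\label{U}
U(\lambda)=V(\lambda)-2\int\log|\lambda-\mu|\,\rho(\mu)d\mu
\end{equation}
is non-negative and vanishes on the support of $\rho$. The constant does not affect $J^{(n)}_m$, and we always choose it in this way.

We deal with the critical case in which $\rho$ has a double zero inside its support. Our standing conditions contain no derivatives.
\begin{description}
\item[A1.] \textit{$V$ is even and continuous, and the support of $\rho$ is $[-2,2]$.}
\item[A2.] \textit{There is a continuous function $P_0>0$ on $[-2,2]$ such that}
\begin{equation}\label{rho}
\rho(\lambda)=\frac1{2\pi}\lambda^2P_0(\lambda)\sqrt{4-\lambda^2}.
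\end{equation}
\item[A3.] \textit{For some $c_0>0$ and all $|\lambda|>2$ we have
$U(\lambda)\ge c_0\min\{(|\lambda|-2)^{3/2},\log|\lambda|\}$.}
\end{description}

\begin{remark}
If $V$ is twice continuously differentiable near $[-2,2]$, then $U'(\lambda)\sim4P_0(2)\sqrt{\lambda^2-4}$ as $\lambda\downarrow2$. In this case A3 amounts to the usual assumptions that $U>0$ outside $[-2,2]$ and $V\ge(2+\epsilon)\log|\lambda|$ at infinity.
\end{remark}

Let $q_*$ be the Hastings--McLeod solution \cite{HM} of $q_*''(s)=sq_*(s)+2q_*^3(s)$, that is, $q_*(s)\sim\Ai(s)$ as $s\to+\infty$. Put $\sigma_0=(2P_0(0))^{-1/3}$ and $q(x)=\sigma_0q_*(\sigma_0x)$, and define $r_{n,k}$ by
\begin{equation}\label{law}
J^{(n)}_{n+k}=1-(-1)^{n+k}n^{-1/3}q(kn^{-1/3})+r_{n,k}.
\end{equation}
We say that the \emph{Painlev\'e II law} holds for $V$ if, for every $L$, $r_{n,k}=o(n^{-1/3})$ uniformly in $|k|\le Ln^{1/3}$.

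For $V=\lambda^4/4-\lambda^2$ this law was proved by Bleher and Its \cite{BI}. For real analytic $V$, Claeys and Kuijlaars \cite{CK} found the limiting reproducing kernel, and Claeys, Kuijlaars and Vanlessen \cite{CKV} obtained (\ref{law}) with $r_{n,k}=O(n^{-2/3})$. Shcherbina \cite{S} removed analyticity by using the string equations. She assumes that $V^{(6)}\in L_2$ near $[-2,2]$. Her Theorem 1 states (\ref{law}), up to the sign of the second term, with
\begin{equation}\label{Sh}
r_{n,k}=\frac{k}{8nP_0(2)}+O\big(k^2n^{-2}+n^{-4/3}\big),\qquad |k|\le n^{1/3}\log^2n .
\end{equation}
In Remark 1 of \cite{S} she notes that $V^{(5)}\in L_2$ would suffice, and expects that a continuous fourth derivative near $0$ is necessary.

We know of no proof of the law under weaker conditions, and of no counterexample. The $\bar\partial$ method of McLaughlin and Miller \cite{MM} covers potentials with two Lipschitz derivatives, but it requires $\rho>0$ inside the support. The general theorems of Totik \cite{To} and of Denisov and Yattselev \cite{DY} allow rough varying weights, but their errors are only $o(1)$. The effect of a single singularity of $V$ was computed for Freud weights in \cite{KM}, where $\rho$ has no interior zero.

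Here we determine how far the smoothness condition of \cite{S} can be relaxed. Divide $[-2,2]$ into intervals $\Delta_1,\dots,\Delta_n$ with $\int_{\Delta_j}\rho=1/n$, and put
\begin{equation}\label{eps}
o_j=\max_{\Delta_j}P_0-\min_{\Delta_j}P_0,\qquad
\e_n=\sum_{j=1}^no_j\int_{\Delta_j}\frac{d\lambda}{\sqrt{4-\lambda^2}}+n^{-1/3}\max_jo_j+n^{-2/3}.
\end{equation}
The first term is the difference of the upper and lower Darboux sums of $P_0$ over the classical positions of the eigenvalues.

\begin{theorem}\label{thm:1}
Let A1--A3 hold and $L>0$. Then for all large $n$ and all $|k|\le Ln^{1/3}$
\[
|r_{n,k}|\le C\e_n,
\]
where $C$ depends only on $L$, $c_0$ and on positive lower and upper bounds for $P_0$.
\end{theorem}

By a modulus we mean a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $P_0\in C_\omega$ if $|P_0(\lambda)-P_0(\mu)|\le C\omega(|\lambda-\mu|)$, and we set
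\[
E_n(\omega)=\int_{n^{-1/3}}^1\omega\Big(\frac1{nt^2}\Big)dt .
\]
For $\alpha=j+\gamma$ with integer $j$ and $0<\gamma\le1$, we write $V\in\Lip_\alpha$ if $V^{(j)}$ is H\"older with exponent $\gamma$. Thus $V\in\Lip_3$ means that $V'''$ is bounded.

\begin{corollary}\label{cor:1}
Let A1--A3 hold. Then, uniformly in $|k|\le Ln^{1/3}$:
\begin{itemize}
\item[(a)] if $P_0\in C_\omega$, then $r_{n,k}=O(E_n(\omega))$;
\item[(b)] if $V\in\Lip_\beta$ on $[-2,2]$ with $1<\beta<2$, and $V\in\Lip_3$ near $0$ and $\pm2$, then $r_{n,k}=o(n^{-1/3})+O(n^{1-\beta})$;
\item[(c)] if in (b) also $V\in\Lip_\alpha$ near $0$ with $3<\alpha<4$, then $r_{n,k}=O(n^{-(\alpha-2)/3}+n^{1-\beta})$.
\end{itemize}
\end{corollary}

The corresponding lower bounds are our main result. Let $V_0=\lambda^4/4-\lambda^2+\mathrm{const}$. Its density $\rho_0$ is (\ref{rho}) with $P_0=1$. Denote by $\V$ the set of potentials
\begin{equation}\label{class}
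V(\lambda)=V_0(\lambda)+2\int\log|\lambda-\mu|\,(\rho(\mu)-\rho_0(\mu))d\mu,
\end{equation}
where $\rho$ is an even probability density of the form (\ref{rho}), with $P_0$ continuous, $|P_0-1|\le1/2$, $P_0(0)=1$, and $P_0=1$ for $|\lambda|\ge1$. The function (\ref{U}) is the same for all $V\in\V$. Therefore $\rho$ is the density of states of $V$, conditions A1--A3 hold with common constants, and $q$ does not depend on $V\in\V$.

\begin{theorem}\label{thm:2}
Let $\{c_n\}$ be any real sequence and $\mathcal N$ any infinite set of positive integers. In each of the following cases there is $V\in\V$ with the listed properties, the upper limits being taken over $n\in\mathcal N$.
\begin{itemize}
\item[(a)] For any modulus $\omega$: $P_0\in C_\omega$ and
$\limsup|J_n^{(n)}-c_n|/E_n(\omega)>0$.
\item[(b)] For $1<\beta<2$: $V$ is locally in $\Lip_\beta$, it is real analytic outside $\{1/2\le|\lambda|\le1\}$, and
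$\limsup n^{\beta-1}|J_n^{(n)}-c_n|>0$.
\item[(c)] For $\alpha>3$: $V$ is locally in $\Lip_\alpha$, it is $C^\infty$ outside $0$, and
$\limsup n^{(\alpha-2)/3}|J_n^{(n)}-c_n|>0$. If $\alpha>11/2$, then also $V^{(6)}$ is locally in $L_2$.
\item[(d)] For any $b:(0,\infty)\to[1,\infty)$ with $b(t)\to\infty$ as $t\to0$: $V\in C^2(\mathbb R)$, it is $C^\infty$ outside $0$, $|V'''(\lambda)-V_0'''(\lambda)|\le Cb(|\lambda|)$, and
$\limsup n^{1/3}|J_n^{(n)}-c_n|=\infty$.
\end{itemize}
\end{theorem}

With $c_n=1-(-1)^nn^{-1/3}q(0)$ these are lower bounds for $r_{n,0}$. Since $c_n$ is arbitrary, they persist if one adds to (\ref{law}) any terms determined by $P_0(0)$ and by the behaviour of $P_0$ near the edges. In particular, the exact order of the remainder in the class $P_0\in\Lip_\gamma$ is
\[
n^{-\gamma}\ \ (0<\gamma<\tfrac12),\qquad n^{-1/2}\log n\ \ (\gamma=\tfrac12),\qquad n^{-(1+\gamma)/3}\ \ (\tfrac12<\gamma\le1).
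\]

\begin{corollary}\label{cor:2}
(i) The Painlev\'e II law holds for all $V$ satisfying A1--A3 with $P_0\in C_\omega$ if and only if $\omega(t)=o(t^{1/3})$ as $t\to0$.

(ii) Under A1--A3 the law holds if $V'''$ is bounded near $0$ and $\pm2$, and $V\in\Lip_\beta$ on $[-2,2]$ for some $\beta>4/3$. This is false for $\beta=4/3$, even if $V$ is real analytic near $0$ and $\pm2$. It is also false if the boundedness of $V'''$ near $0$ is replaced by any majorant which tends to infinity at $0$.
\end{corollary}

So the law is not a local property of the critical point and the edges. It can be destroyed from a part of the bulk where $\rho$ is positive and H\"older continuous.

\begin{remark}
For the Painlev\'e II term, the fourth derivative expected in \cite{S} is not needed. For the finer formula (\ref{Sh}) the expectation is confirmed in the following sense. By Theorem \ref{thm:2}(c) with $\alpha=4$, a bounded fourth derivative does not make the error $o(n^{-2/3})$, and $n^{-2/3}$ is the order of the explicit term of (\ref{Sh}).

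Taking $11/2<\alpha<6$, we also see that the error $O(n^{-4/3})$ at $k=0$, as stated in the preprint version of \cite{S}, does not hold under the conditions of that paper. (The opposite sign in (\ref{law}) is excluded by Corollary \ref{cor:1}.) No exponent larger than $7/6$ is possible there.
\end{remark}

\begin{remark}
Our range of $k$ is narrower than that of (\ref{Sh}) by a logarithmic factor. For $\alpha\ge4$ we prove the lower bound of Theorem \ref{thm:2}(c), but no matching upper bound. We do not claim that the conditions at the edges are optimal, and we do not study the reproducing kernel.
\end{remark}

Instead of the string equations we use the discrete Marchenko equation for the weight restricted to $[-2,2]$. Its link with orthogonal polynomials is classical, see Geronimo and Case \cite{GC} and, for the $L_2$ form, Volberg and Yuditskii \cite{VY}. Widom \cite{W} passed from Hankel operators of this kind to Airy operators for explicit analytic symbols. We deform contours by means of a non-analytic extension of the phase, an idea taken from \cite{MM}. The examples are built by the classical gliding hump method, with perturbations which oscillate once on each $\Delta_j$.

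Section \ref{sec:2} derives the theorems and corollaries from five lemmas, which are proved in Section \ref{sec:3}. Two propositions, on Airy-type operators and on the Hilbert transform, are proved in the Appendix.

\section{Proofs of Theorems \ref{thm:1}, \ref{thm:2}}\label{sec:2}

{\it Proof of Theorem \ref{thm:1}.}
Below $n$ is large, $m=n+k$ with $|k|\le Ln^{1/3}$, and $C,c>0$ depend only on the quantities listed in the theorem. Put
\[
\delta=n^{-1/3},\qquad \lambda=2\cos(\theta/2),\qquad p(\theta)=P_0(\lambda),\qquad 0\le\theta\le2\pi,
\]
\begin{equation}\label{phi}
\phi(\theta)=2\pi\int_\lambda^2\rho(\mu)d\mu=2\int_0^\theta p(s)\sin^2s\,ds .
\end{equation}
Then $\phi(2\pi-\theta)=2\pi-\phi(\theta)$. In this variable the edges $\theta=0,2\pi$ and the critical point $\theta=\pi$ are all cubic stationary points of $\phi$.

Let $t=t(\theta)=\mathrm{dist}(\theta,\pi\mathbb Z)$, and let $I_j$ be the image of $\Delta_j$ in the variable $\theta$. For an interval $I\ni\theta$, the integral $\int_I\sin^2s\,ds$ is comparable with $|I|(t^2+|I|^2)$. Therefore
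\begin{equation}\label{cell}
c\,\ell(\theta)\le|I_j|\le C\ell(\theta)\quad(\theta\in I_j),\qquad \ell(\theta):=(nt^2+\delta^{-1})^{-1}.
\end{equation}
Let $o(\theta)=o_j$ on $I_j$, and write
\[
\eta=\delta+\max_jo_j,\qquad \e=\e_n=\frac12\int_0^{2\pi}o(\theta)d\theta+\delta\eta,\qquad \kappa=(\delta+\eta\e)^{1/2}.
\]
Since $P_0$ is continuous, $\eta$ and $\e$ tend to zero. Hence
\begin{equation}\label{small}
\delta^2\le\e,\qquad \eta\kappa^2\le2\e,\qquad\kappa^2\le2\e^{1/2}.
\end{equation}

We first treat the weight $e^{-nV}\mathbf 1_{[-2,2]}$. The quantities related to it are denoted by $\hat\pi_m,\hat h_m,\hat J_m$. Put
\begin{equation}\label{S}
S_m(\theta)=-i\,e^{in\phi(\theta)+i(m-n+1/2)\theta},\qquad
s_m=\frac1{2\pi}\int_0^{2\pi}S_m\,d\theta,\qquad \Gamma_m=\{s_{m+i+j}\}_{i,j\ge0}.
\end{equation}
Since $S_m(2\pi-\theta)=\overline{S_m(\theta)}$, the numbers $s_m$ are real. Thus $\Gamma_m$ is a symmetric contraction in the real space $l_2(\mathbb Z_+)$. Let $e_0=(1,0,0,\dots)$. We identify functions of $\theta$ with functions of $w=e^{i\theta}$, and use the measure $d\theta/2\pi$ on the circle.

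\begin{lemma}\label{lem:1}
Let $g\in l_2$ solve $(1+\Gamma_m)g=e_0$, and let $G=\sum g_jw^j$. Then $\hat h_m=2\pi g_0$. The function $F=\overline G+S_mG$ belongs to the Hardy space $H^2$. For $|w|=1$ or $0<w<1$, and $\lambda=w^{1/2}+w^{-1/2}$,
\begin{equation}\label{F}
\hat\pi_m^2(\lambda)e^{-nV(\lambda)}=\frac{|F(w)|^2}{|1-w|}\,|w|^{-k}e^{-nU(\lambda)} .
\end{equation}
\end{lemma}

The critical point and the edges contribute two model operators to $\Gamma_m$. Recall that the Airy and Scorer functions are given for real $x$ by
\begin{equation}\label{AiGi}
\Ai(x)+i\,\Gi(x)=\frac1\pi\int_0^{\infty e^{i\pi/6}}e^{i(\xi^3/3+x\xi)}d\xi .
\end{equation}
With $\sigma_2=(2P_0(2))^{-1/3}$, put
\[
A(x)=\sigma_0\Ai(\sigma_0x),\quad B(x)=\sigma_2\Gi(\sigma_2x),\quad
\Gamma[K,x]=\{\delta K(x+\delta i+\delta j)\}_{i,j\ge0}.
\]

\begin{proposition}\label{pro:1}
Let $K\in\{A,-A,B\}$, $|x|\le L+1$ and $\Gamma=\Gamma[K,x]$. Then
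$\|\Gamma\|+\|(1+\Gamma)^{-1}\|\le C$, $\|\Gamma e_0\|\le C\delta^{1/2}$, and
\[
((1+\Gamma)^{-1}e_0,e_0)=1-\delta Q_K(x)+O(\delta^2).
\]
Here $Q_K$ does not depend on $n$, $|Q_K|+|Q_K'|\le C$, and $Q_A-Q_{-A}=2q$.
\end{proposition}

Let $x=\delta(k+1/2)$ and
\[
\Gamma^e=\Gamma[B,x],\qquad \Gamma^c=\{(-1)^{m+i+j}\delta A(x+\delta i+\delta j)\}_{i,j\ge0}.
\]
The matrix $\mathrm{diag}\{(-1)^j\}$ fixes $e_0$ and conjugates $\Gamma^c$ to $\Gamma[(-1)^mA,x]$. So Proposition \ref{pro:1} applies to both operators.

\begin{lemma}\label{lem:2}
Define $R$ by $1+\Gamma_m=(1+\Gamma^c)(1+\Gamma^e)+R$. Then $X=R$ and $X=\Gamma^c\Gamma^e$ satisfy
\begin{equation}\label{three}
\|X\|\le C\eta,\qquad\|Xe_0\|+\|X^*e_0\|\le C(\eta\e)^{1/2},\qquad|(Xe_0,e_0)|\le C\e .
\end{equation}
\end{lemma}

It follows that $\|(1+\Gamma_m)^{-1}\|\le C$. Moreover, each of the vectors
\[
g=(1+\Gamma_m)^{-1}e_0,\quad g^c=(1+\Gamma^c)^{-1}e_0,\quad g^e=(1+\Gamma^e)^{-1}e_0,\quad g'=(1+\Gamma^c)^{-1}g^e
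\]
lies within $C\kappa$ of $e_0$. In particular,
\begin{equation}\label{Fapp}
\hat h_m=2\pi+O(\kappa),\qquad\|F-1-S_m\|_{L_2}\le C\kappa .
\end{equation}
For any two of these vectors $f,f'$, the bounds (\ref{three}) and (\ref{small}) give
\[
|(Xf,f')|\le C\big(\e+(\eta\e)^{1/2}\kappa+\eta\kappa^2\big)\le C\e .
\]
Now use the resolvent identity and the relations $g^c-e_0=-\Gamma^cg^c$, $g^e-e_0=-\Gamma^eg^e$:
\begin{align*}
g_0&=(g^c,g^e)-(Rg,g')=g_0^c+g_0^e-1+(\Gamma^c\Gamma^eg^e,g^c)-(Rg,g')\\
&=1-\delta Q_{(-1)^mA}(x)-\delta Q_B(x)+O(\e).
\end{align*}
Divide this by the same formula for $m-1$, in which $x$ is replaced by $x-\delta$. The terms with $Q_B$ cancel up to $O(\delta^2)$. By Lemma \ref{lem:1} we obtain
\begin{equation}\label{hard}
\hat J_m=1-(-1)^m\delta\,q(\delta k)+O(\e).
\end{equation}
It remains to restore the part of the weight outside $[-2,2]$. The next lemma is deduced from (\ref{F}), (\ref{Fapp}) and (\ref{hard}), and it completes the proof.

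\begin{lemma}\label{lem:3}
We have $J_m^{(n)}=\hat J_m+O(\e)$ and $0\le h_m-\hat h_m\le C\kappa^2$.
\end{lemma}
\hfill$\square$

\medskip
{\it Proof of Corollary \ref{cor:1}.} Here the constants may depend on $V$ and $\omega$.

(a) Concavity gives $\omega(sd)\le s\omega(d)$ for $s\ge1$. Hence $o(\theta)\le C\omega(\ell(\theta))$ by (\ref{cell}), and $\delta^2\le C\delta\omega(\delta)\le CE_n(\omega)$. Thus $\e_n\le CE_n(\omega)$.

(b), (c) Differentiate (\ref{U}) on $(-2,2)$ and invert the finite Hilbert transform \cite{Mus}. This gives
\[
P(\lambda):=\lambda^2P_0(\lambda)=\frac1\pi\int_{-2}^2\frac{V'(\lambda)-V'(\mu)}{\lambda-\mu}\,\frac{d\mu}{\sqrt{4-\mu^2}} .
\]
So $P$ is Lipschitz near $\pm2$. Inside $(-2,2)$, $-P$ is the Hilbert transform of $V'(\mu)(4-\mu^2)^{-1/2}\mathbf 1_{|\mu|<2}$. By Privalov's theorem, $P$ is locally in $\Lip_{\beta-1}$ there.

Near $0$ we have $P''\in BMO$ in case (b), because the Hilbert transform maps $L_\infty$ into $BMO$ \cite{Ga}. In case (c) we have $P''\in\Lip_\gamma$ near $0$, with $\gamma=\alpha-3$. Put $\gamma=0$ in case (b). Since $P(0)=P'(0)=0$,
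\[
\lambda^3P_0'(\lambda)=\lambda P'(\lambda)-2P(\lambda)=\int_0^\lambda(2\mu-\lambda)P''(\mu)d\mu .
\]
Subtracting a constant from $P''$ does not change this integral. Therefore $|P_0'(\lambda)|\le C|\lambda|^{\gamma-1}$ near $0$.

Now we estimate $\int o(\theta)d\theta$. Small fixed neighbourhoods of the edges give $O(\int\ell\,d\theta)=O(\delta^2)$. The set at a fixed distance from $0,\pi,2\pi$ gives $O(n^{1-\beta})$. For large fixed $M$, the remaining points with $|\theta-\pi|\ge M\delta$ give at most
\[
C\int_{M\delta}^\infty\frac{t^{\gamma-1}}{nt^2}\,dt\le CM^{\gamma-2}\delta^{1+\gamma},
\]
with $C$ independent of $M$. The interval $|\theta-\pi|\le M\delta$ gives at most $2M\delta\eta$. Finally, $\eta\to0$ in case (b), and $\eta=O(\delta^\gamma+n^{1-\beta})$ in case (c). We let $M\to\infty$ after $n\to\infty$ in case (b), and keep $M$ fixed in case (c). \hfill$\square$

\medskip
{\it Proof of Theorem \ref{thm:2}.}
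Let $\V_0$ consist of those $V\in\V$ for which $P_0\in C^\infty$ and $P_0=1$ near $0$. Write $J_n[V]$ for the coefficient $J_n^{(n)}$ of the potential $V$, and put
\[
\Phi(\lambda)=2\pi n\int_{-2}^\lambda\rho(\mu)d\mu,\qquad
\|u\|_*^2=\int_{-2}^2\frac{u^2(\lambda)d\lambda}{\sqrt{4-\lambda^2}} .
\]

\begin{lemma}\label{lem:4}
There is an absolute constant $C$ such that for $V\in\V_0$, $n\ge n_0(V)$, and every even continuous $u$ on $\mathbb R$ with $\|u\|_\infty\le1$,
\[
\bigg|\log\frac{J_n[V+u/n]}{J_n[V]}+\frac1{2\pi}\int_{-2}^2u\cos\Phi\,d\lambda\bigg|
\le C\big(\delta^{1/2}\|u\|_*+\|u\|_*^2+\delta\|u\|_\infty\big).
\]
\end{lemma}

Thus we need perturbations which resonate with $\cos\Phi$ and keep the potential in $\V$. Fix $\chi\in C_0^\infty(1,2)$ with $0\le\chi\le1$ and $\int\chi=1/2$. For $a\in\{1/2,1/4,1/8,\dots\}$ put
\[
f_a(\lambda)=\chi(|\lambda|/a)\sin\Phi(\lambda),\qquad u_a=\mathsf Hf_a,\qquad
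\Pi_a(\lambda)=\frac{f_a'(\lambda)}{n\lambda^2\sqrt{4-\lambda^2}},
\]
where $\mathsf Hf(\lambda)=\pi^{-1}\,\mathrm{p.v.}\int f(\mu)(\lambda-\mu)^{-1}d\mu$. The functions $f_a$ are odd and have disjoint supports. Adding $\tau\Pi_a$ to $P_0$ adds $\tau f_a'/(2\pi n)$ to $\rho$, so the total mass is unchanged. Integrating by parts in (\ref{class}), we see that it adds $\tau u_a/n$ to $V$.

\begin{lemma}\label{lem:5}
There are positive absolute constants $M_0,\tau_0,c,C,C_j$ such that the following holds for $V\in\V_0$, $n\ge n_0(V)$ and $M_0\delta\le a\le1/2$.
\begin{itemize}
\item[(i)] $|\Pi_a|\le C$ and $|\Pi_a'|\le Cna^2$.
\item[(ii)] If $P_0=1$ on $[-2a,2a]$, then $|u_a^{(j)}(\lambda)|\le C_j(na^2)^j\min\{1,a^2/\lambda^2\}$ for all $j\ge0$.
\item[(iii)] Let $u=\sum_a\tau_au_a$, where the $\tau_a$ are all non-negative or all non-positive, and $|\tau_a|\le\tau_0$. Then $\|u\|_\infty\le1$ and
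\[
|J_n[V+u/n]-J_n[V]|\ge cW,\qquad W:=\sum_aa|\tau_a| .
\]
\end{itemize}
\end{lemma}

Starting from $V_0$, we construct $V_l\in\V_0$ by induction. At step $l$ we choose a large $n=n_l\in\mathcal N$, with $\delta_l:=n_l^{-1/3}\le\delta_{l-1}/2$, and coefficients $|\tau_a|\le\tau_12^{-l}$. They are specified below. The absolute constant $\tau_1\le\tau_0$ is so small that, by (i), the total change of $P_0$ never exceeds $1/2$. By (iii), one of the potentials $V_{l-1}$ and $V_{l-1}+u/n_l$ satisfies
\begin{equation}\label{far}
|J_{n_l}[\,\cdot\,]-c_{n_l}|\ge cW_l/2 .
\end{equation}
We take this one as $V_l$, and put $Z_l=V_l-V_{l-1}$.

The potentials $V_l$ and their densities converge uniformly, and the limit $V$ belongs to $\V$. Since $h_m$ is the minimum of $\int Q^2e^{-nV}$ over monic $Q$ of degree $m$,
\[
\big|\log J_{n_l}[V]-\log J_{n_l}[V_l]\big|\le n_l\|V-V_l\|_\infty\le n_l\sum_{i>l}n_i^{-1}.
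\]
We let $n_l$ grow so fast that the right side is $o(W_l)$. Then $V$ satisfies (\ref{far}) for all large $l$, with $c/2$ in place of $c$. It remains to choose the $\tau_a$ and to check the smoothness of $V$.

\smallskip
{\it Case (c).} We use only the $a$ which lies in $[M_0\delta_l,2M_0\delta_l)$, with $\tau_a=\pm\delta_l^{\alpha-3}$. Then $W_l\ge M_0n_l^{-(\alpha-2)/3}$. For large $n_l$ part (ii) applies, and
\begin{equation}\label{Z}
|Z_l^{(j)}(\lambda)|\le C_j'\,\delta_l^{\alpha-j}\min\{1,\delta_l^2/\lambda^2\}.
\end{equation}
The function $\rho-\rho_0$ is $C^\infty$ outside $0$, and hence so is $V$. If $\alpha=j+\gamma$ with $0<\gamma<1$, then (\ref{Z}) gives
\[
\sum_l|Z_l^{(j)}(\lambda)-Z_l^{(j)}(\mu)|\le C\sum_l\delta_l^\gamma\min\{1,|\lambda-\mu|/\delta_l\}\le C|\lambda-\mu|^\gamma .
\]
If $\alpha$ is an integer, we choose the sign of $\tau_a$ so that $Z_l^{(\alpha)}(0)\sum_{i<l}Z_i^{(\alpha)}(0)\le0$. Then the partial sums of $\sum Z_l^{(\alpha)}(0)$ are bounded. Also, for $\lambda\ne0$,
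\[
\big|Z_l^{(\alpha)}(\lambda)-Z_l^{(\alpha)}(0)\mathbf 1_{\delta_l\ge|\lambda|}\big|\le C\min\{|\lambda|/\delta_l,\delta_l/|\lambda|\}.
\]
So the partial sums of $\sum Z_l^{(\alpha)}$ are uniformly bounded. In both cases $V-V_0\in\Lip_\alpha$. Finally, $\|Z_l^{(6)}\|_{L_2}\le C\delta_l^{\alpha-11/2}$, which is summable if $\alpha>11/2$.

\smallskip
{\it Case (d).} We use only the $a\in[4^lM_0\delta_l,2\cdot4^lM_0\delta_l)$, with $\tau_a=\tau_12^{-l}$. Then $W_l/\delta_l\to\infty$. By (ii),
\[
\max_{j\le2}\|Z_l^{(j)}\|_\infty\le C4^{4l}\delta_l,\qquad |Z_l'''(\lambda)|\le C4^{6l}\min\{1,a^2/\lambda^2\}.
\]
For fixed $l$ we have $b(|\lambda|)\ge C2^l4^{6l}$ in a punctured neighbourhood of $0$. Outside this neighbourhood $Z_l'''\to0$ uniformly as $n_l\to\infty$. So for large $n_l$ the first quantity is at most $2^{-l}$, and the second is at most $2^{-l}b(|\lambda|)$. Summation over $l$ proves (d), the smoothness outside $0$ being obtained as in (c).

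\smallskip
{\it Case (a).} Suppose first that $\omega(d)/d$ is bounded. Then $C_\omega=\Lip_1$ and $E_n(\omega)=O(\delta^2)$. We take the potential of case (c) with $\alpha=4$. The increments of $P_0$ have disjoint supports and, by (i), uniformly bounded derivatives. So $P_0$ is Lipschitz.

Now let $\omega(d)/d\to\infty$ as $d\to0$. We use all $a\in[M_0\delta_l,1/2]$, with $\tau_a=\omega(1/(n_la^2))$. In the integral $E_{n_l}(\omega)$, the interval $[a,2a]$ contributes at most $a\tau_a$. If $a_*$ is the smallest $a$, then $[\delta_l,a_*]$ contributes at most $4M_0^2a_*\tau_{a_*}$. Hence $W_l\ge cE_{n_l}(\omega)$.

Let $\omega_l$ be the modulus of continuity of the $l$th increment of $P_0$. At most two of the $\Pi_a$ enter any difference of two of its values. So by (i) and concavity,
\[
\omega_l(d)\le C\max_a\tau_a\min\{1,n_la^2d\}\le C\min\{\omega(d),\omega(\delta_l)\}.
\]
Since the increment is smooth, $\omega_l(d)/\omega(d)\to0$ as $d\to0$. Put $d_0=4$. Given $d_{l-1}$, we can therefore choose $n_l$ large, and then $d_l<d_{l-1}$ small, so that $\omega_l\le2^{-l}\omega$ outside $(d_l,d_{l-1})$. These intervals are disjoint. Thus $\sum\omega_l\le(C+1)\omega$, and $P_0\in C_\omega$.

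\smallskip
{\it Case (b).} We use only $a=1/2$, with $\tau_a=n_l^{1-\beta}$. Then $W_l=n_l^{1-\beta}/2$. The preceding argument with $\omega(d)=d^{\beta-1}$ gives $P_0\in\Lip_{\beta-1}$. By Privalov's theorem, $(V-V_0)'=2\pi\mathsf H(\rho-\rho_0)\in\Lip_{\beta-1}$. By (\ref{class}), $V$ is real analytic outside the support of $\rho-\rho_0$, which lies in $\{1/2\le|\lambda|\le1\}$. \hfill$\square$

\medskip
{\it Proof of Corollary \ref{cor:2}.}
If $\omega(d)=o(d^{1/3})$, then $E_n(\omega)=o(n^{-1/3})\int_0^1t^{-2/3}dt$, and Corollary \ref{cor:1}(a) applies. Otherwise $E_n(\omega)\ge\frac12\omega(1/n)\ge cn^{-1/3}$ on an infinite set $\mathcal N$, and Theorem \ref{thm:2}(a) applies. Part (ii) follows from Corollary \ref{cor:1}(b) and Theorem \ref{thm:2}(b),(d). \hfill$\square$

\section{Auxiliary results}\label{sec:3}

{\it Proof of Lemma \ref{lem:1}.}
Consider in the unit disc the function
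\[
D(w)=(1-w)^{1/2}\exp\Big\{-\frac n{2\pi}\int_0^{2\pi}\log(1-we^{-is})\,d\phi(s)\Big\},\qquad D(0)=1 .
\]
Since $\phi'$ is bounded, the exponential factor is continuous and non-zero in the closed disc. For $\mu=2\cos(s/2)$ we have $(1-we^{is})(1-we^{-is})=w(\lambda^2-\mu^2)$. The symmetry of $\phi$ and (\ref{U}) therefore give
\begin{equation}\label{D}
|D(w)|^2=|1-w|\,|w|^{-n}e^{-n(V(\lambda)-U(\lambda))}\qquad(|w|=1\ \hbox{ or }\ 0<w<1).
\end{equation}
Next, $\arg(1-e^{is})=(s-\pi\,\mathrm{sign}\,s)/2$ for $0<|s|<2\pi$. Hence
\[
2\arg D(e^{i\theta})=(\theta-\pi)/2+n(\phi(\theta)-\theta),
\]
that is, $S_m=w^mD/\overline D$ on the circle.

For $j\ge0$, the mean value of $w^jF$ equals $((1+\Gamma_m)g)_j$. So $F\in H^2$ and $F(0)=1$. Clearly $F=S_m\overline F$. Therefore the function $F_1=(1-w)F/D\in H^2$ satisfies $F_1=-w^{m+1}\overline{F_1}$, so it is a polynomial of degree at most $m+1$. It vanishes at $w=1$, since otherwise $F\notin L_2$.

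Thus $F/D$ is a real polynomial, self-reciprocal of order $m$, with constant term $1$. This means that $F=w^{m/2}Q(\lambda)D$, where $Q$ is monic of degree $m$ and has the parity of $m$.

Let $\tilde Q$ be a real polynomial of degree at most $m$ with the same parity, and let $\tilde F=w^{m/2}\tilde QD$. Then $\tilde F\in H^2$, $\tilde F=S_m\overline{\tilde F}$, and $\tilde F(0)$ is the coefficient of $\lambda^m$ in $\tilde Q$. Since $|d\lambda|=\frac12|1-w|d\theta$, formula (\ref{D}) gives
\[
\int_{-2}^2\tilde QQe^{-nV}d\lambda=\frac12\int_0^{2\pi}\tilde F\,\overline F\,d\theta
=\mathrm{Re}\int_0^{2\pi}\tilde FG\,d\theta=2\pi\tilde F(0)g_0 .
\]
Hence $Q=\hat\pi_m$ and $\hat h_m=2\pi g_0$. Formula (\ref{F}) follows from (\ref{D}). \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lem:2}.}
An entry of $\Gamma^c\Gamma^e$ is an alternating sum of values of a function which vanishes at infinity. It is therefore bounded by the total variation of that function. By the decay of $A$ and by (\ref{Gi}) below,
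\[
|(\Gamma^c\Gamma^e)_{ij}|\le\delta^2\int_0^\infty\big|\partial_y[A(x+\delta i+y)B(x+\delta j+y)]\big|dy\le\frac{C\delta^2}{(1+\delta i)(1+\delta j)} .
\]
For $X=\Gamma^c\Gamma^e$, the three quantities in (\ref{three}) are thus $O(\delta)$, $O(\delta^{3/2})$ and $O(\delta^2)$, which is enough.

It remains to prove (\ref{three}) for the Hankel matrix $X=\Gamma_m-\Gamma^c-\Gamma^e$. For a polynomial $H=\sum H_jw^j$ with real coefficients, put $H^*(\theta)=\max_{0\le r\le1}|H(re^{i\theta})|$. We claim that
\begin{equation}\label{Om}
\Big|\sum_jX_{0j}H_j\Big|\le\int_0^\pi\Omega H^*d\theta,\qquad
\Omega(\theta)=C\big(o(\theta)+\eta e^{-t/\delta}+e^{-cn}\big).
\end{equation}
Note that $\sup\Omega\le C\eta$ and $\int\Omega\le C\e$. Take for $H$ the product of the generating polynomials of two finite vectors $f,f'$. Then (\ref{Om}) gives $|(Xf,f')|\le\int\Omega f^*f'^*$. We have $e_0^*=1$, and $\|f^*\|_{L_2}\le C\|f\|$ by the Hardy--Littlewood theorem \cite{Ga}. So (\ref{Om}) implies (\ref{three}).

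To prove (\ref{Om}) we start from
\[
\sum_js_{m+j}H_j=\frac1\pi\,\mathrm{Re}\int_0^\pi S_m(\theta)H(e^{i\theta})d\theta .
\]
Let $T$ be the triangle in the upper half-plane of $\zeta=\theta+iy$ with base $[0,\pi]$ and base angles $\pi/6$. Let $\varphi(\zeta)=\zeta-\frac12\sin2\zeta$, so that $\phi'=p\varphi'$ on the base. In $T$ we have
\begin{equation}\label{tri}
|\varphi'(\zeta)|\le Ct^2,\qquad \mathrm{Im}\,\varphi(\zeta)=y-\tfrac12\cos2t\,\sinh2y\ge cyt^2 .
\end{equation}
The second bound is clear for $t\ge\pi/4$. For $t<\pi/4$ it follows from $\cos2t\le e^{-2t^2}$, $\sinh2y\le2ye^{2y^2/3}$ and $y^2\le t^2/3$.

Let $\tilde p$ be linear on each $I_j$ and equal to $p$ at its endpoints. Then $\tilde p\ge c$, $|p-\tilde p|\le o(\theta)$ and $|\tilde p'|\le Co(\theta)/\ell$. We extend $\phi$ and $S_m$ to $T$ by
\[
\tilde\phi(\zeta)=\phi(\theta)+\tilde p(\theta)(\varphi(\zeta)-\varphi(\theta)),\qquad
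\tilde S(\zeta)=-i\,e^{in\tilde\phi(\zeta)+i(k+1/2)\zeta}.
\]
By (\ref{tri}),
\[
|\tilde S|\le\exp\{-cnyt^2+Ly/\delta\}\le Ce^{-cy/\ell}.
\]
Indeed, the first term of the exponent dominates when $t/\delta$ is large, and otherwise $y/\delta$ and $y/\ell$ are bounded. Further,
\[
2\bar\partial\tilde\phi=(p-\tilde p)\varphi'(\theta)+\tilde p'(\theta)(\varphi(\zeta)-\varphi(\theta)),
\qquad n|\bar\partial\tilde\phi|\le C\,\frac{o(\theta)}{\ell}\Big(1+\frac y\ell\Big).
\]
Apply the Stokes formula to the Lipschitz function $\tilde S(\zeta)H(e^{i\zeta})$, and integrate first in $y$. We find that its integral over the base differs from its integral over the two other sides by at most $C\int o(\theta)H^*d\theta$.

Consider the side which contains the vertex $\theta_0\in\{0,\pi\}$. Define $S^0$ as $\tilde S$, with $\tilde\phi$ replaced by $\phi^0(\zeta)=\theta_0+\frac23p(\theta_0)(\zeta-\theta_0)^3$. Since $\phi(\theta_0)=\varphi(\theta_0)=\theta_0$,
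\[
\tilde\phi(\zeta)-\phi^0(\zeta)=\int_{\theta_0}^\theta(p-p(\theta_0))\varphi'ds+(\tilde p(\theta)-p(\theta_0))(\varphi(\zeta)-\varphi(\theta))+O(t^5).
\]
The segment between $\theta_0$ and $\theta$ meets at most $C(1+nt^3)$ of the intervals $I_j$. On this segment, therefore, $p$ and $\tilde p$ differ from $p(\theta_0)$ by at most $C(1+nt^3)\eta$. On the side, both $\mathrm{Im}\,\tilde\phi$ and $\mathrm{Im}\,\phi^0$ are at least $ct^3$. Hence
\[
|\tilde S-S^0|\le Cnt^3\big((1+nt^3)\eta+t^2\big)e^{-cnt^3+Lt/\delta}\le C\eta e^{-t/\delta}.
\]
So replacing $\tilde S$ by $S^0$ produces the second term of $\Omega$.

Finally, we continue each side beyond the apex to an infinite ray. On the added parts $|H(e^{i\zeta})|\le C\int_0^\pi H^*d\theta$ by the Cauchy formula, and the integral of $|S^0|$ is $O(e^{-cn})$. This produces the third term of $\Omega$. By (\ref{AiGi}), the quantity $\pi^{-1}\mathrm{Re}\int S^0e^{ij\zeta}d\zeta$ equals $\delta B(x+\delta j)$ for the ray going out of $0$. For the ray coming into $\pi$ it equals $(-1)^{m+j}\delta A(x+\delta j)$. These are $\Gamma^e_{0j}$ and $\Gamma^c_{0j}$, so (\ref{Om}) is proved. \hfill$\square$

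\medskip
{\it Proof of Lemma \ref{lem:3}.}
We work in $L_2(\{|\lambda|>2\})$. Let $v_j=\hat h_j^{-1/2}\hat\pi_je^{-nV/2}$, let $\Sigma$ be the multiplication by $\mathrm{sign}\,\lambda$, and let $\Xi(\lambda)=1+(|\lambda|-2)/\delta^2$. We first prove that
\begin{equation}\label{v}
\|\Xi v_m\|\le C\kappa,\qquad\|v_m-\Sigma v_{m-1}\|\le C\e^{1/2}\kappa .
\end{equation}
By parity it suffices to consider $\lambda=2\cosh(s/2)>2$. By (\ref{F}),
\[
\hat h_mv_m^2\,d\lambda=\tfrac12|F(e^{-s})|^2e^{(k+1/2)s-nU}ds .
\]
Condition A3 gives $U\ge c\min\{s^3,s\}$. Also $\Xi\le1+C(s/\delta)^2e^{s/2}$. Hence $\Xi^2e^{(k+1/2)s-nU}\le Ce^{-s/\delta}$.

The function $F$ is the Poisson integral of its boundary values. So $|F(r)|\le2+\sum_j|b_j|r^{|j|}$, where $b_j$ are the Fourier coefficients of $F-1-S_m$. By Hilbert's inequality and (\ref{Fapp}),
\[
\|\Xi v_m\|^2\le C\delta+C\int_0^1\Big(\sum_j|b_j|r^{|j|}\Big)^2dr\le C\delta+C\sum_j|b_j|^2\le C\kappa^2 .
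\]

For the second bound in (\ref{v}), fix $\lambda>2$ and put $\nu=(\e+\lambda-2)^{1/2}$. Since $\e\ge\delta^2$, we have $\nu+\nu^2\le2\e^{1/2}\Xi$. So it is enough to show that
\begin{equation}\label{Har}
|v_m(\lambda)-v_{m-1}(\lambda)|\le C(\nu+\nu^2)v_m(\lambda).
\end{equation}
All the numbers $v_j=v_j(\lambda)$ are positive. Apply (\ref{hard}) with $L+2$ in place of $L$. For $|j-m|\le1/\delta$ it gives $1/2\le\hat J_j\le2$ and $\hat J_j+\hat J_{j+1}=2+O(\e)$. By the three-term recurrence, $X_j=\hat J_j(v_j-v_{j-1})$ satisfies
\[
|X_{j+1}-X_j|=|\lambda-\hat J_j-\hat J_{j+1}|\,v_j\le C_1\nu^2v_j,\qquad C_1\ge1 .
\]
Let $N$ be the integer part of $(16C_1\nu^2)^{-1/2}$, so that $N\le1/\delta$. If $N=0$, then $\nu\ge c$. In this case (\ref{Har}) follows from $0<v_{m-1}\le2\lambda v_m$, which is a consequence of the recurrence.

If $N\ge1$, let $\bar v$ and $Y$ be the maxima of $v_j$ and of $|X_j-X_m|$ over $|j-m|\le N$. Then
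\[
Y\le\frac{\bar v}{16N},\qquad \bar v\le v_m+2N(|X_m|+Y),\qquad\hbox{so}\qquad 7Y\le\frac{v_m}{2N}+|X_m| .
\]
Make $N$ steps from $m$ in the direction opposite to the sign of $X_m$. If $|X_m|>Y$, then $v_j$ decreases by at least $(|X_m|-Y)/2$ at each step. Since $v_j$ stays positive, $|X_m|\le Y+2v_m/N$. Together with the bound for $Y$, this gives $|X_m|\le3v_m/N$. So (\ref{Har}) and (\ref{v}) are proved.

Now let $\mathsf G=\sum_{j<m}(\,\cdot\,,v_j)v_j\ge0$ and $\mathsf R=(1+\mathsf G)^{-1}$. The Gram determinant of the polynomials $\hat h_j^{-1/2}\hat\pi_j$, $j<m$, for the full weight equals
\[
\prod_{j<m}h_j/\hat h_j=\det(1+\mathsf G).
\]
Passing from $m$ to $m\pm1$ changes $\mathsf G$ by an operator of rank one. Therefore
\begin{equation}\label{rank}
h_m/\hat h_m=1+(\mathsf Rv_m,v_m),\qquad\hat h_{m-1}/h_{m-1}=1-(\mathsf Rv_{m-1},v_{m-1}).
\end{equation}
The first identity and (\ref{v}) give $0\le h_m-\hat h_m\le C\kappa^2$.

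By the Christoffel--Darboux formula, the kernel of $\mathsf G$ is
\[
\hat J_m\,\frac{v_m(\lambda)v_{m-1}(\mu)-v_{m-1}(\lambda)v_m(\mu)}{\lambda-\mu}.
\]
The kernel of $\Sigma\mathsf G\Sigma-\mathsf G$ vanishes unless $\lambda\mu<0$, and then $|\lambda-\mu|\ge4$. Hence $\|\Sigma\mathsf R\Sigma-\mathsf R\|\le\|\Sigma\mathsf G\Sigma-\mathsf G\|\le C\kappa^2$. By (\ref{v}), the two scalar products in (\ref{rank}) are $O(\kappa^2)$ and differ by $O(\e^{1/2}\kappa^2+\kappa^4)$. Multiplying the two identities and using (\ref{small}), we get $(J_m^{(n)}/\hat J_m)^2=1+O(\e)$. \hfill$\square$

\medskip
{\it Proof of Lemma \ref{lem:4}.}
Let $m\in\{n,n-1\}$ and $\psi_m=h_m^{-1/2}\pi_me^{-nV/2}$. Let $\tilde\pi_m,\tilde h_m$ correspond to the weight $e^{-nV-u}$. Apply the Schwarz inequality to $h_m=\int\tilde\pi_m\pi_me^{-nV}$, and use $\pi_m$ as a trial polynomial for $\tilde h_m$. This gives
\[
\Big(\int e^u\psi_m^2\Big)^{-1}\le\frac{\tilde h_m}{h_m}\le\int e^{-u}\psi_m^2,
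\qquad\hbox{so}\qquad
\Big|\log\frac{\tilde h_m}{h_m}+\int u\psi_m^2\Big|\le\int u^2\psi_m^2 .
\]
For $V\in\V_0$ we have $\e_n=O(\delta^2)$, so $\kappa^2\le2\delta$ for $n\ge n_0(V)$. The constants in the proof of Theorem \ref{thm:1} are common to all $V\in\V$. By Lemma \ref{lem:3},
\[
\int(\pi_m-\mathbf 1_{[-2,2]}\hat\pi_m)^2e^{-nV}d\lambda=h_m-\hat h_m\le C\delta .
\]
Together with (\ref{F}) and (\ref{Fapp}), this yields $\||\psi_m|-\Psi_m\|_{L_2(\mathbb R)}\le C\delta^{1/2}$, where $\Psi_m\ge0$ and
\[
\Psi_m^2=\frac{|1+S_m|^2}{2\pi\sqrt{4-\lambda^2}}\mathbf 1_{[-2,2]}=\frac{1+\mathrm{Re}\,S_m}{\pi\sqrt{4-\lambda^2}}\mathbf 1_{[-2,2]} .
\]
Since $\|u\Psi_m\|_{L_2}\le\|u\|_*$, we obtain
\[
\Big|\int u(\psi_m^2-\Psi_m^2)\Big|\le C(\delta^{1/2}\|u\|_*+\delta\|u\|_\infty),\qquad
\int u^2\psi_m^2\le C(\|u\|_*^2+\delta\|u\|_\infty).
\]
Finally, $S_n-S_{n-1}=\sqrt{4-\lambda^2}\,e^{in\phi}$ and $n\phi=2\pi n-\Phi$. Hence $\Psi_n^2-\Psi_{n-1}^2=\pi^{-1}\cos\Phi$ on $[-2,2]$, and the lemma follows. \hfill$\square$

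\medskip
{\it Proof of Lemma \ref{lem:5}.} We use the following fact.

\begin{proposition}\label{pro:2}
Let $\vartheta\in C^\infty[1,2]$, $\vartheta'>0$ and $\Lambda\ge1$. Let $f$ be the odd function equal to $\chi\sin\Lambda\vartheta$ on the positive half-line. Then for all $j\ge0$
\[
\Big|\frac{d^j}{dx^j}\big(\mathsf Hf(x)+\chi(|x|)\cos\Lambda\vartheta(|x|)\big)\Big|\le\frac{C_j}{\Lambda^2(1+x^2)},\qquad
\Big|\int\chi\cos2\Lambda\vartheta\,dx\Big|\le\frac{C_0}{\Lambda^2}.
\]
The constants depend only on a positive lower bound for $\vartheta'$ and on upper bounds for $|\vartheta'|,|\vartheta''|,\dots$
\end{proposition}

We apply it with $\Lambda=na^3\ge M_0^3\ge1$ and $\vartheta(x)=\Phi(ax)/\Lambda$, so that
\[
\vartheta'(x)=x^2P_0(ax)\sqrt{4-a^2x^2}.
\]
If $P_0=1$ on $[-2a,2a]$, all constants are absolute, and (i), (ii) follow by differentiation. For the other $a$ the constants depend on $V$. But there are only finitely many such $a$, and for them $\Lambda\to\infty$ as $n\to\infty$. A constant depending on $V$ can then be absorbed by one power of $\Lambda$. Thus, for $n\ge n_0(V)$ and all $a$, we have with absolute constants $|\vartheta'|\le C$ and $|\vartheta''|\le C\Lambda$, which give (i). In the same way,
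\[
|u_a+\chi(|\lambda|/a)\cos\Phi|\le\frac C\Lambda\min\Big\{1,\frac{a^2}{\lambda^2}\Big\},\qquad
\Big|\int\chi(|\lambda|/a)\cos^2\Phi\,d\lambda-\frac a2\Big|\le\frac{Ca}\Lambda .
\]
These bounds imply
\[
-\frac1{2\pi}\int_{-2}^2u_a\cos\Phi\,d\lambda=\frac a{4\pi}(1+O(M_0^{-3})),\quad
\|u_a\|_*\le Ca^{1/2},\quad\int_{-2}^2\frac{|u_a|d\lambda}{\sqrt{4-\lambda^2}}\le Ca .
\]
The functions $\chi(|\lambda|/a)$ have disjoint supports, and $\sum_a\Lambda^{-1}\le2$. So $\|u\|_\infty\le C\max|\tau_a|$. Since $\delta\le a/M_0$, we get
\[
\delta^{1/2}\|u\|_*\le CM_0^{-1/2}W,\qquad\|u\|_*^2\le C\tau_0W,\qquad\delta\|u\|_\infty\le CM_0^{-1}W .
\]
For small $\tau_0$, Lemma \ref{lem:4} now gives
\[
\Big|\log\frac{J_n[V+u/n]}{J_n[V]}\Big|=W\Big(\frac1{4\pi}+O(M_0^{-1/2}+\tau_0)\Big).
\]
We fix $M_0$ large and $\tau_0$ small. Since $W\le\tau_0$ and $J_n[V]\to1$, (iii) follows. \hfill$\square$

\section{Appendix}

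{\it Proof of Proposition \ref{pro:1}.}
The functions $A,A'$ decay faster than exponentially at $+\infty$, and by \cite[\S9.12]{DLMF}
\begin{equation}\label{Gi}
B(s)=\frac1{\pi s}+O(s^{-4}),\qquad B'(s)=O(s^{-2}),\qquad s\to+\infty .
\end{equation}
By (\ref{AiGi}), the Fourier transform of $K$ has modulus one. Hence the kernel $K(x+\xi+\xi')$ defines a unitary operator $\mathsf U_x$ in $L_2(\mathbb R)$. Let $\mathsf K_x$ be its compression to $L_2(\mathbb R_+)$.

For $K=\pm A$ the operator $\mathsf K_x$ is Hilbert--Schmidt. For $K=B$ it differs by a Hilbert--Schmidt operator from the bounded non-negative operator with kernel $1/(\pi(1+\xi+\xi'))$. So $1+\mathsf K_x$ is Fredholm of index zero for every real $x$.

Suppose that $\mathsf K_xf=-f$ with $f\ne0$. Since $\mathsf U_x$ is unitary, $\mathsf U_xf=-f$ on the whole line. The translates $f_s=f(\cdot-s)$, $0\le s\le1$, lie in $L_2(\mathbb R_+)$ and satisfy $\mathsf U_{x-1}f_s=-f_{1-s}$. Thus the linearly independent functions $f_s+f_{1-s}$, $0\le s\le1/2$, all belong to the kernel of $1+\mathsf K_{x-1}$. This is impossible for a Fredholm operator. Hence $1+\mathsf K_x$ is invertible.

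By (\ref{Gi}), $\mathsf K_x$ is continuously differentiable in $x$ in the operator norm, and so is $K_x=K(x+\cdot)$ in $L_2(\mathbb R_+)$. Therefore $(1+\mathsf K_x)^{-1}$ is locally bounded, and
\[
Q_K(x):=((1+\mathsf K_x)^{-1}K_x)(0)=K(x)-((1+\mathsf K_x)^{-1}K_x,K_x)
\]
is continuously differentiable. By scaling, the bounds are uniform for $\sigma_0,\sigma_2$ in compact subsets of $(0,\infty)$. We have
\[
Q_A(x)-Q_{-A}(x)=2((1-\mathsf A_x^2)^{-1}A_x)(0)=2\sigma_0q_*(\sigma_0x).
\]
The last equality is the formula of Tracy and Widom \cite{TW}: $q_*(s)=((1-K_{\Ai})^{-1}\Ai)(s)$, where $K_{\Ai}$ is the operator in $L_2(s,\infty)$ with kernel $\int_0^\infty\Ai(\xi+y)\Ai(y+\xi')dy$.

Now embed $l_2$ in $L_2(\mathbb R_+)$ by sending the $j$th basis vector to $\delta^{-1/2}\mathbf 1_{[j\delta,(j+1)\delta)}$. Then $\Gamma$ becomes an integral operator with a step kernel. By (\ref{Gi}), this kernel differs from that of $\mathsf K_x$ by $O(\delta(1+\xi+\xi')^{-2})$. Hence $\|\Gamma-\mathsf K_x\|\le C\delta$, and likewise $\|\delta^{-1/2}\Gamma e_0-K_x\|\le C\delta$. This gives the norm bounds. It remains to use the identity
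\[
((1+\Gamma)^{-1}e_0,e_0)=1-\delta K(x)+((1+\Gamma)^{-1}\Gamma e_0,\Gamma e_0).
\]
\hfill$\square$

\medskip
{\it Proof of Proposition \ref{pro:2}.}
Let $f_+=\chi e^{i\Lambda\vartheta}$. Repeated integration by parts gives
\[
\Big|\int f_+(x)e^{i\xi x}dx\Big|\le C_N(\Lambda+\xi)^{-N}\qquad(\xi\ge0)
\]
for every $N$. It also gives the second bound of the proposition. Let $P_-$ be the projection on negative frequencies. By the displayed bound, every derivative of $P_-f_+$ is $O(\Lambda^{-2})$ uniformly on $\mathbb R$. We have
\[
\mathsf Hf_+=-if_++2iP_-f_+,\qquad \mathsf Hf(x)=\mathrm{Im}\,\big(\mathsf Hf_+(x)+\mathsf Hf_+(-x)\big).
\]
This proves the first bound for $|x|\le4$. For $|x|>4$,
\[
\mathsf Hf(x)=\frac2\pi\int_1^2\frac{y\,\chi(y)\sin\Lambda\vartheta(y)}{x^2-y^2}\,dy .
\]
We differentiate in $x$ and then integrate twice by parts in $y$. \hfill$\square$

\small
\begin{thebibliography}{99}

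\bibitem{BI} Bleher, P., Its, A.: Double scaling limit in the random matrix model: the Riemann--Hilbert approach. {\it Commun. Pure Appl. Math.} {\bf 56}, 433--516 (2003)

\bibitem{CK} Claeys, T., Kuijlaars, A.B.J.: Universality of the double scaling limit in random matrix models. {\it Commun. Pure Appl. Math.} {\bf 59}, 1573--1603 (2006)

\bibitem{CKV} Claeys, T., Kuijlaars, A.B.J., Vanlessen, M.: Multi-critical unitary random matrix ensembles and the general Painlev\'e II equation. {\it Ann. of Math.} {\bf 168}, 601--641 (2008)

\bibitem{DY} Denisov, S.A., Yattselev, M.L.: Asymptotics of polynomials orthogonal on an interval with varying weights. Preprint arXiv:2608.05236 (2026)

\bibitem{Ga} Garnett, J.B.: \emph{Bounded Analytic Functions}. New York: Academic Press, 1981

\bibitem{GC} Geronimo, J.S., Case, K.M.: Scattering theory and polynomials orthogonal on the real line. {\it Trans. Amer. Math. Soc.} {\bf 258}, 467--494 (1980)

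\bibitem{HM} Hastings, S.P., McLeod, J.B.: A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg--de Vries equation. {\it Arch. Rational Mech. Anal.} {\bf 73}, 31--51 (1980)

\bibitem{KM} Kriecherbauer, T., McLaughlin, K.T.-R.: Strong asymptotics of polynomials orthogonal with respect to Freud weights. {\it Int. Math. Res. Not.} {\bf 1999}, 299--333

\bibitem{MM} McLaughlin, K.T.-R., Miller, P.D.: The $\bar\partial$ steepest descent method for orthogonal polynomials on the real line with varying weights. {\it Int. Math. Res. Not.} {\bf 2008}; arXiv:0805.1980

\bibitem{Mus} Muskhelishvili, N.I.: \emph{Singular Integral Equations}. Groningen: Noordhoff, 1953

\bibitem{DLMF} Olver, F.W.J., et al. (eds.): \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010

\bibitem{ST} Saff, E.B., Totik, V.: \emph{Logarithmic Potentials with External Fields}. Berlin: Springer, 1997

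\bibitem{S} Shcherbina, M.: Double scaling limit for matrix models with non analytic potentials. Preprint arXiv:cond-mat/0511161 (2005); {\it J. Math. Phys.} {\bf 49}, 033501 (2008). Statements are quoted from the preprint.

\bibitem{To} Totik, V.: \emph{Weighted Approximation with Varying Weight}. Lecture Notes in Math. {\bf 1569}. Berlin: Springer, 1994

\bibitem{TW} Tracy, C.A., Widom, H.: Level-spacing distributions and the Airy kernel. {\it Commun. Math. Phys.} {\bf 159}, 151--174 (1994)

\bibitem{VY} Volberg, A., Yuditskii, P.: On the inverse scattering problem for Jacobi matrices with the spectrum on an interval, a finite system of intervals or a Cantor set of positive length. {\it Commun. Math. Phys.} {\bf 226}, 567--605 (2002)

\bibitem{W} Widom, H.: On convergence of moments for random Young tableaux and a random growth model. {\it Int. Math. Res. Not.} {\bf 2002}, 455--464

\end{thebibliography}
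\end{document}
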